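# HOW MUCH DOES A HIERARCHY HELP? SHARP INFERENCE FOR CHINESE RESTAURANT NETWORKS AT MANY LEVELS OF GRANULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchical model of James, Lee and Ross describes one network at several levels of granularity, each with its own power-law index. We determine how much the hierarchy improves inference as the sample size $n$ grows, when the indices stay away from $0$ and $1$ and the concentration and shift parameters stay in a compact range. A simple estimator of each index is asymptotically normal after random scaling and locally minimax, uniformly in the number and spacing of the levels. For a level of index $\beta$, the most favourable hierarchy with a fixed number $d\ge2$ of levels reduces the order of the variance from $n^{-\beta}$ to $n^{-\beta}\log^{(d)}n/\log n$, where $\log^{(d)}$ is the iterated logarithm. About $\log^*n$ well-placed levels give a gain of order $\log n$, and no hierarchy gives more. We also compute the likelihood exactly in polynomial time. For a fixed hierarchy with distinct indices, we prove a Bernstein–von Mises theorem for compactly supported priors, and show that the concentration and shift parameters cannot be estimated consistently.

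## 1 Introduction

We study interaction data recorded at several resolutions. A list of payments, for instance, gives a network of accounts. Replacing each account by its owner gives a network of firms, and replacing each firm by its sector gives a network of industries. The three networks have the same edges, and each arises from the previous one by merging vertices.

James, Lee and Ross (2024) proposed a model for such data, the hierarchical Chinese restaurant interaction model (HICRP). Each level is a Hollywood model in the sense of Crane and Dempsey (2018), whose index $\alpha_j$ determines its sparsity and degree exponent. Consecutive levels are linked by a coagulation that combines those of Pitman (1999) and Dong, Goldschmidt and Martin (2006). The motivation is that analysing the levels together should improve inference, and experiments with two levels support this. It is left open how large the improvement can be, how it depends on the number of levels, and which parameters can be learned at all.

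Our aims are to 1) find the best possible precision for each index, together with an estimator attaining it, 2) determine the value of additional levels, and 3) describe the limit of the posterior distribution. We work with indices bounded away from $0$ and $1$, and with concentration and total shift in a compact range (Definition 1.3).

The main answer is one formula. Number the levels from coarse to fine, let $K_j$ be the number of vertices at level $j$, and set $\alpha_{d+1}=1$. The optimal asymptotic variance for estimating $\log\alpha_i$ is
$$
R_i=\sum_{j=i}^d\frac{\operatorname{sinc}(\alpha_j/\alpha_{j+1})}{K_j},\qquad \operatorname{sinc}(x):=\frac{\sin \pi x}{\pi x}.\tag{1.1}
$$
Level $i$ alone gives $\operatorname{sinc}(\alpha_i)/K_i$. There is no restriction on $d$ or on the gaps between indices, so there may be more unknown parameters than observations.

This uniformity has practical content. The ratio $K_{j+1}/K_j$ is of order $n^{\alpha_{j+1}-\alpha_j}$, so levels of comparable size correspond to gaps of order at most $1/\log n$. The two Wikipedia networks studied by James, Lee and Ross have 7,118 and 4,308 vertices. Small gaps are also where the hierarchy helps most. A fixed hierarchy changes only the constant in the variance, whereas a closely spaced one changes the rate of convergence.

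The remainder of the introduction reviews earlier work and defines the model. Section 2 gives the exact likelihood, Section 3 contains the main results, and Section 4 treats the posterior. Proofs are collected in Section 6.

### 1.1 Related work

A single level is an Ewens–Pitman partition. For it, Koriyama, Matsuda and Komaki (2022) proved that maximum likelihood and quasi-likelihood estimators of the index are asymptotically mixed normal at rate $n^{\alpha/2}$, and identified the role of the Fisher information of the Sibuya distribution. Their result is essentially the case $d=1$ of Theorem 3.2 with fixed parameters. Franssen and van der Vaart (2022) and Balocchi, Favaro and Naulet (2026) study related estimators and posteriors, and Ascolani, Beraha and Favaro (2026) consider regimes in which the concentration parameter matters asymptotically. That this parameter cannot be learned from one partition of positive index is classical; see Pitman (2006, Chapter 3).

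Recent limit theorems for hierarchical Pitman–Yor models, such as Feng and Paguyo (2026) and Yao (2026), concern homozygosity and cluster counts. We know of no earlier efficiency theory for observed nested partitions.

With no concentration or shifts, the HICRP is the coalescent of Bolthausen and Sznitman (1998) observed at the unknown times $-\log\alpha_j$. Our block count estimates are close to those of Möhle (2015). We also use the renewal description of $(\alpha,0)$ partitions, which goes back to Pitman (1997), and the theory of mixed normal experiments in Jeganathan (1983) and Le Cam and Yang (2000).

### 1.2 Model definition and notation

Write $\mathrm{CRP}_n(\alpha,\theta)$ for the Chinese restaurant partition of $[n]$. A customer who finds $k$ tables joins a table of size $s$ with weight $s-\alpha$, and opens a new one with weight $\theta+k\alpha$. We write $(x)_k$ for the rising factorial. The next two definitions restate Definitions 2.6 and 2.11 of James, Lee and Ross (2024).

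**Definition 1.1 (PDGM coagulation).** Let $0<\beta\le\alpha\le1$ with $\beta<1$, let $\theta>-\beta$, and let $m\ge0$ be an integer. Draw a hidden partition $\{C_1,\dots,C_\kappa\}\sim\mathrm{CRP}_m(\beta,\theta)$ and then
$$
(B_0,\dots,B_\kappa)\sim\mathrm{Dir}\Big(\frac{\theta+\kappa\beta}{\alpha},\frac{|C_1|-\beta}{\alpha},\dots,\frac{|C_\kappa|-\beta}{\alpha}\Big),
$$
with $\kappa=0$ and $B_0=1$ if $m=0$. Each block of the input partition independently chooses $u$ with probability $B_u$. Blocks choosing the same $u\ge1$ merge into an *exceptional* group. Blocks choosing $0$ merge into *regular* groups according to a $\mathrm{CRP}(\beta/\alpha,(\theta+\kappa\beta)/\alpha)$ partition.

**Definition 1.2 (HICRP).** A parameter $p$ consists of $d\ge1$, indices $0<\alpha_1\le\dots\le\alpha_d<1$, a concentration $\theta>-\alpha_1$, and integer shifts $m_1,\dots,m_{d-1}\ge0$. Put $\alpha_{d+1}=1$, $m_d=0$ and $\theta_j=\theta+m_1+\dots+m_{j-1}$. Let $\Pi_{d+1}$ be the partition of $[n]$ into singletons. For $j=d,\dots,1$, obtain $\Pi_j$ from $\Pi_{j+1}$ by an independent PDGM coagulation with $(\alpha,\beta,\theta,m)=(\alpha_{j+1},\alpha_j,\theta_j,m_j)$.

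We call $\Pi_j$ *level* $j$, and the step from $\Pi_{j+1}$ to $\Pi_j$ *layer* $j$. A layer is *shifted* if $m_j>0$. The construction is consistent in $n$, and $\Pi_j\sim\mathrm{CRP}_n(\alpha_j,\theta_j)$ by Theorem 2.8 of James, Lee and Ross (2024).

For a network, $[n]$ is the set of edge ends and the blocks of $\Pi_j$ are the $K_j$ vertices at level $j$. For general interaction data, $n$ is the total length of the interactions. The number and lengths of the interactions are independent of the partitions, and we condition on them. Let $s_{j,v}$ be the number of *children* of vertex $v$ at level $j$, that is, the number of blocks of $\Pi_{j+1}$ it contains. We use
$$
\delta_j=\frac{\alpha_j}{\alpha_{j+1}},\qquad t_j=-\log\delta_j,\qquad \rho_j=\operatorname{sinc}(\delta_j),\qquad r_i=\sum_{j=i}^d\rho_j\,n^{-\alpha_j}.
$$
Thus $\log\alpha_i=-\sum_{j\ge i}t_j$, and $r_i$ is a deterministic counterpart of $R_i$.

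**Definition 1.3 (Parameter class).** For $\eta>0$, let $\mathcal P_\eta$ be the set of parameters, with any number of levels, such that
$$
\eta\le\alpha_1,\qquad \alpha_d\le1-\eta,\qquad \theta+\alpha_1\ge\eta,\qquad \theta_d\le1/\eta .
$$

## 2 The likelihood of a hierarchy

James, Lee and Ross (2024, Section 3.2) estimate the likelihood by importance sampling, because direct summation over the hidden variables is too expensive. The sum can be evaluated as one coefficient of a product of power series.

**Proposition 2.1.** *The probability that the coagulation of Definition 1.1 merges $N$ blocks into $K$ specified groups of sizes $s_1,\dots,s_K$ is*
$$
\frac{m!\,\prod_{u=1}^{K-1}(\theta+u\beta)}{(\theta+1)_m\prod_{u=1}^{N-1}(\theta+m+u\alpha)}\;[z^m]\,(1-z)^{-\theta-K\beta}\prod_{v=1}^K\Big(\sum_{c\ge0}\frac{(1-\beta)_c\,z^c}{c!}\prod_{u=1}^{s_v-1}(c+u\alpha-\beta)\Big).
$$
*It can be computed in $O(N(m+1)^2)$ arithmetic operations.*

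The HICRP likelihood is the product of these terms over the layers. In particular, the numbers of children are sufficient statistics.

## 3 Efficient inference for the HICRP

### 3.1 An estimator and its optimality

The Sibuya distribution with parameter $\delta\in(0,1]$ is given by $P(\xi=s)=\delta(1-\delta)_{s-1}/s!$ for $s\ge1$. We fit it by maximum likelihood to the numbers of children in each layer.

**Definition 3.1.** Let $\psi_\delta(s)=\sum_{u=1}^{s-1}\delta/(u-\delta)$. Set $\hat\delta_j=1$ if every $s_{j,v}$ equals one. Otherwise let $\hat\delta_j$ be the unique solution in $(0,1)$ of
$$
\sum_{v=1}^{K_j}\psi_\delta(s_{j,v})=K_j .
$$
Put $\hat t_j=-\log\hat\delta_j$, $\ \hat\alpha_i=\prod_{j\ge i}\hat\delta_j$, and $\hat R_i=\sum_{j\ge i}\operatorname{sinc}(\hat\delta_j)/K_j$.

The estimator needs no knowledge of the concentration or the shifts. Below, $Z$ is an independent standard normal variable.

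**Theorem 3.2.** *As $n\to\infty$, uniformly in $p\in\mathcal P_\eta$ and $1\le i\le d$,*
$$
\frac{\log\hat\alpha_i-\log\alpha_i}{\sqrt{R_i}}\xrightarrow{\ d\ }Z,\qquad \frac{\hat R_i}{R_i}\xrightarrow{\ P\ }1,
$$
*and $\log(R_i/r_i)$ is tight. If all shifts vanish, then also $K_iR_i/(n^{\alpha_i}r_i)\to1$ in probability.*

Thus $\hat\alpha_i\exp(\pm1.96\hat R_i^{1/2})$ is a uniformly valid asymptotic 95% confidence interval.

To state optimality, let $\mathcal N_n(p)$ be the set of parameters $p'$ with the same $d$, concentration and shifts as $p$, and with $|t_j'-t_j|\le t_j/(\log n)^2$ for every $j$.

**Theorem 3.3.** *Let $\ell$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Uniformly in $p\in\mathcal P_\eta$ and $1\le i\le d$, with $r_i$ evaluated at $p$,*
$$
\inf_T\sup_{p'\in\mathcal N_n(p)}E_{p'}\,\ell\Big(\frac{T-\log\alpha_i'}{\sqrt{r_i}}\Big)=E_p\,\ell\Big(Z\sqrt{R_i/r_i}\Big)+o(1).
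$$
*The infimum is over all estimators, including those that depend on $p$. It is attained up to $o(1)$ by $T=\log\hat\alpha_i$.*

In words, the layers act as resistors in series. They connect level $i$ to the level of singletons, whose index is known, and layer $j$ has resistance $\rho_j/K_j$. Levels coarser than $i$ do not reduce the asymptotic variance.

The same quantity governs long-range forecasts of the size of the network.

**Corollary 3.4.** *Fix $c>1$, put $n'=\lceil n^c\rceil$, and let $K_i(n')$ be the number of level $i$ vertices at sample size $n'$. Uniformly in $p\in\mathcal P_\eta$ and $i$,*
$$
\frac{\log\big(K_i\,(n'/n)^{\hat\alpha_i}\big)-\log K_i(n')}{\hat\alpha_i\,\hat R_i^{1/2}\log(n'/n)}\xrightarrow{\ d\ }Z .
$$

### 3.2 The value of additional levels

Suppose the level of interest is the coarsest, with $\alpha_1=\beta$. For a fixed hierarchy with $\alpha_2=\alpha>\beta$, the first term of (1.1) dominates. The hierarchy then divides the variance by
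$$
\frac{\sin\pi\beta}{\alpha\sin(\pi\beta/\alpha)}>1 .
$$
This factor is about $1.07$ at the values $(\beta,\alpha)=(0.2,0.7)$ simulated by James, Lee and Ross, and equals $10/3$ at $(0.5,0.6)$. It diverges as $\alpha\downarrow\beta$, but then the later terms of (1.1) take over. The next theorem gives the best balance.

**Theorem 3.5.** *Fix $\beta\in(\eta,1-\eta)$, and define*
$$
v_1=\frac{\sin\pi\beta}{\pi}\log n,\qquad v_{d+1}=1+\log v_d .
$$
*As $n\to\infty$, uniformly in $d\ge1$,*
$$
\inf_{\beta=\alpha_1\le\dots\le\alpha_d\le1-\eta}r_1=(1+o(1))\,\frac{v_d}{\beta\,n^\beta\log n}.
$$
*For fixed $d\ge2$ we have $v_d\sim\log^{(d)}n$. Moreover $v_d\ge1$ for large $n$, and $v_d$ stays bounded exactly when $d\ge\log^*n-O(1)$.*

Here $\log^*n$ is the number of logarithms needed to bring $n$ below $1$. By Theorems 3.2 and 3.3, the best locally minimax rate over all hierarchies in $\mathcal P_\eta$ is $(n^\beta\log n)^{-1/2}$. Without shifts, the best variances for $\log\beta$ are as follows, with $K=K_1$.

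| Number of levels | Best asymptotic variance |
|---|---|
| $1$ | $\operatorname{sinc}(\beta)/K$ |
| $2$ | $\log\log K/(K\log K)$ |
| $3$ | $\log\log\log K/(K\log K)$ |
| unrestricted | $1/(K\log K)$ |

**Remark 3.6.** The last entry has a heuristic explanation. A very fine hierarchy reveals every merger of a Bolthausen–Sznitman coalescent, but not the waiting times. The waiting time with $k$ blocks has variance $(k-1)^{-2}$, and about a fraction $1/\log k$ of the values of $k$ are visited. Summing over $k\ge K$ gives $1/(K\log K)$.

**Remark 3.7.** The favourable spacings in Theorem 3.5 depend on $n$, but the estimator does not need to know them. Our results do not cover $\theta\to\infty$, which is the usual asymptotic regime for the networks of Caron and Fox (2017).

## 4 Posterior limits for the HICRP

Now fix a true parameter with $0<\alpha_1<\dots<\alpha_d<1$, and list vertices in order of appearance. Then, almost surely, the limits
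$$
\sigma_j=\lim_n K_j\,n^{-\alpha_j}\in(0,\infty),\qquad T_{j,v}=\lim_n s_{j,v}\,n^{-\alpha_{j+1}}
$$
exist, and $\sum_vT_{j,v}=\sigma_{j+1}$ for $j<d$. The first statement is Pitman (2006, Theorem 3.8). The others hold because each layer is an exchangeable partition whose frequencies sum to one.

For a candidate concentration $\theta$ and candidate shifts $\mathbf m$, define
$$
\Lambda(\theta,\mathbf m)=\frac{\Gamma(1+\theta)\,\sigma_1^{\theta/\alpha_1}}{\Gamma(1+\theta/\alpha_1)}\prod_{j<d}m_j!\,[z^{m_j}]\prod_v\varphi_j\big(zT_{j,v}^{1/\alpha_{j+1}}\big),
$$
where
$$
\varphi_j(z)=\sum_{c\ge0}\frac{(1-\alpha_j)_c\,\Gamma(1-\delta_j)}{c!\,\Gamma(1-\delta_j+c/\alpha_{j+1})}\,z^c .
$$
The coefficients are positive and $\sum_vT_{j,v}^{c/\alpha_{j+1}}<\infty$ for $c\ge1$. Hence $0<\Lambda<\infty$.

**Theorem 4.1.** *Fix $d$ and a true parameter with $0<\alpha_1<\dots<\alpha_d<1$.*

*(i) For these indices, the laws of the infinite hierarchy under any two values of $(\theta,\mathbf m)$ are mutually absolutely continuous. Hence neither the concentration nor any shift has a consistent estimator.*

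*(ii) Give $(t_1,\dots,t_d)$ a continuous prior density that is compactly supported in $(0,\infty)^d$ and positive at the true value. Give $(\theta,\mathbf m)$ an independent prior $\mu$ that is compactly supported in $[0,\infty)\times\mathbb Z_{\ge0}^{d-1}$. Then the total variation distance between the posterior and*
$$
\bigotimes_{j=1}^d\mathrm N\big(\hat t_j,\rho_j/K_j\big)\ \otimes\ \frac{\Lambda\,d\mu}{\int\Lambda\,d\mu}
$$
*tends to zero in probability.*

By Theorem 3.2, equal-tailed credible intervals for the indices therefore have the correct asymptotic coverage. In contrast, the limiting posterior of $(\theta,\mathbf m)$ has the same null sets as its prior.

## 6 Supplementary material: Background and proofs

The main difficulty is that $d$ is unrestricted, so even tiny errors per layer cannot simply be added. After a change of measure, each layer becomes a stopped i.i.d. sample. We use this to bound the error in each unshifted layer in proportion to its thickness $t_j$. These bounds can be summed, because $\sum_jt_j\le\log(1/\eta)$.

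### 6.1 Proof of Proposition 2.1

Integrating out the Dirichlet vector gives a seating rule. First seat $m$ hidden customers by $\mathrm{CRP}(\beta,\theta)$. Then seat the $N$ children in turn. A table with $c$ hidden customers and $s$ children has weight $c+s\alpha-\beta$, and a new table has weight $\theta+k\beta$ when there are $k$ tables. The normalising constants multiply to $(\theta)_m\prod_{u=0}^{N-1}(\theta+m+u\alpha)$.

Apart from its opening weight, a table ending with $c\ge0$ hidden customers and $s\ge1$ children contributes $(1-\beta)_c\prod_{u=1}^{s-1}(c+u\alpha-\beta)$. Suppose that $c_0$ specified hidden customers sit at tables without children. Summing over their partitions, these tables and all the opening weights together contribute $(\theta+K\beta)_{c_0}\prod_{u=0}^{K-1}(\theta+u\beta)$.

Cancel the factor $\theta$ belonging to the first arrival, and sum over the $m!/(c_0!\cdots c_K!)$ allocations of hidden customers. This gives the formula. Truncating each series at degree $m$ gives the operation count. ∎

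### 6.2 Background

**Chinese restaurant partitions.** For $x>-1$ and $k\ge1$, let $a_x(k)=\prod_{u=1}^{k-1}(1+x/u)$. Locally uniformly in $x$,
$$
a_x(k)\asymp k^x,\qquad \lim_{k\to\infty}\frac{a_x(k)}{k^x}=\frac1{\Gamma(1+x)},\qquad \partial_x\log a_x(k)=\log k+O(1).\tag{6.1}
$$
Under $\mathrm{CRP}_N(\delta,\vartheta)$, a given partition with block sizes $s_1,\dots,s_K$ has probability
$$
\frac{a_{\vartheta/\delta}(K)}{a_\vartheta(N)}\cdot\frac{(K-1)!}{(N-1)!}\,\delta^{K-1}\prod_v(1-\delta)_{s_v-1}.\tag{6.2}
$$
Comparing two concentrations gives
$$
E\,\frac{a_{\gamma/\delta}(K)}{a_{\vartheta/\delta}(K)}=\frac{a_\gamma(N)}{a_\vartheta(N)},\qquad\gamma>-\delta.\tag{6.3}
$$
Taking $\gamma=\vartheta+q\delta$ evaluates $E(K+\vartheta/\delta)_q$ for every integer $q\ge1$. Suppose that $N\to\infty$ and $(\delta_N,\vartheta_N)\to(\delta,\vartheta)$, with $0<\delta\le1$ and $\vartheta>-\delta$. The method of moments then gives
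$$
K/N^{\delta_N}\xrightarrow{\ d\ }\mathrm{ML}(\delta,\vartheta).\tag{6.4}
$$
The limit is the generalised Mittag-Leffler law on $(0,\infty)$, and is the constant $1$ when $\delta=1$.

**Sibuya variables.** Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. Sibuya$(\delta)$, with $\delta=e^{-t}\in[\eta,1]$. Then
$$
P(\xi>s)=\frac{(1-\delta)_s}{s!}\le s^{-\delta},\qquad P(\xi=s)\le Ct\,s^{-1-\delta}\quad(s\ge2).\tag{6.5}
$$
For $\delta<1$ put $\chi_\delta(s)=-\partial_t\psi_\delta(s)=\sum_{u=1}^{s-1}u\delta/(u-\delta)^2$. Summing against the tail probabilities gives
$$
E\psi_\delta(\xi)=1,\qquad E\chi_\delta(\xi)=\delta\sum_{u\ge1}\frac{(1-\delta)_{u-1}}{(u-1)!\,(u-\delta)}=\delta\int_0^1x^{-\delta}(1-x)^{\delta-1}dx=\frac1{\operatorname{sinc}\delta}.\tag{6.6}
$$

Let $\tau$ be the first time that $\xi_1+\dots+\xi_\tau\ge N$, and reduce the last term so that the sum is $N$. The resulting sequence equals $(s_1,\dots,s_K)$ with probability $\delta^{K-1}s_K\prod_v\big((1-\delta)_{s_v-1}/s_v!\big)$. Allocate $[N]$ uniformly to blocks of these sizes and sum over the orders of the blocks. The result is (6.2) with $\vartheta=0$. Thus these are the block sizes of a $\mathrm{CRP}_N(\delta,0)$ partition.

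For $N\le n$ and $n\ge3$, the unreduced last term satisfies
$$
E\log\xi_\tau\le Ct\log^2n.\tag{6.7}
$$
If $t>1/\log n$, this follows from $E\max_{v\le n}\log\xi_v\le C\log n$. Otherwise, decompose according to the position of the walk before its last step. Each position is visited at most once, so (6.5) gives
$$
E\log\xi_\tau\le\sum_{u=1}^NE[\log\xi;\,\xi\ge u]\le E[(\xi\wedge n)\log\xi]\le Ct\,n^{1-\delta}\log^2n,
$$
and $n^{1-\delta}\le e$.

**The minimax bound.** We use the following result; see Jeganathan (1983) and Le Cam and Yang (2000, Section 6.6). Suppose that for each $h\in\mathbb R^q$, under $P_{n,0}$,
$$
\log\frac{dP_{n,h}}{dP_{n,0}}=h^\top\Delta_n-\tfrac12h^\top\Gamma_nh+o_P(1),\qquad(\Delta_n,\Gamma_n)\xrightarrow{\ d\ }(\Delta,\Gamma),
$$
where $\Gamma$ is almost surely positive definite and $\Delta\mid\Gamma\sim\mathrm N(0,\Gamma)$. Then for any statistics $T_n$, any $c\in\mathbb R^q$, and $\ell$ as in Theorem 3.3,
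$$
\sup_{H\text{ finite}}\ \liminf_n\ \max_{h\in H}E_{n,h}\,\ell(T_n-c^\top h)\ge E\,\ell\big(Z\sqrt{c^\top\Gamma^{-1}c}\big).\tag{6.8}
$$

### 6.3 A reference model and its block counts

To prove uniform statements, we take arbitrary sequences $p=p_n\in\mathcal P_\eta$ and $i=i_n$, and pass to subsequences when convenient. Constants do not depend on $n$ or $d$. Put
$$
k_j=n^{\alpha_j},\qquad S_j=K_j/k_j,\qquad r=r_i,\qquad r_I=\sum_{j\in I}\rho_j/k_j .
$$
In particular $S_{d+1}=1$. We have $\rho_j\asymp t_j\asymp\alpha_{j+1}-\alpha_j$. Comparison with $\int_{\alpha_i}^1n^{-x}dx$ gives the lower bound in
$$
\frac{c}{k_i\log n}\le r\le\frac C{k_i}\le Cn^{-\eta}.\tag{6.9}
$$
The number of shifted layers and the total number of exceptional groups are bounded.

The *augmented data* consist of the hierarchy together with the hidden partitions, Dirichlet vectors and choices in Definition 1.1. Let $P$ be their law. Let $Q$ be their law when the regular groups of every layer $j$ are instead formed by $\mathrm{CRP}(\delta_j,0)$. In layer $j$, let $N_j'$ be the number of blocks choosing $0$, and $K_j'$ the number of regular groups.

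**Lemma 6.1.** *Choose a bounded number of levels, possibly depending on $n$. Every subsequence has a further subsequence along which their $S_j$ converge jointly in law under $P$, with positive limits. The limit law is unchanged if all indices are moved by $o(1/\log n)$. The same statements hold under $Q$. Moreover, $P$ is contiguous to $Q$.*

*Proof.* Add to the list the levels $1$ and $d+1$ and both ends of each shifted layer. Pass to a subsequence along which the length of the list and the positions and values of the shifts in it are constant, and along which $\theta$ and the listed indices converge.

By Pitman (1999, Theorem 12), coagulating $\mathrm{CRP}(\delta,\vartheta)$ by an independent $\mathrm{CRP}(\delta',\vartheta/\delta)$ gives $\mathrm{CRP}(\delta\delta',\vartheta)$. Consecutive unshifted layers therefore compose into one such layer. So we may treat consecutive listed levels as the ends of a single layer $j$.

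The hidden partition and Dirichlet vector of this layer converge in law, and $N_j'/K_{j+1}-B_0\to0$ in probability. Also $0\le K_j-K_j'\le m_j$. By (6.4), in the limit $S_j$ is $(B_0S_{j+1})^{\delta_j}$ times a conditionally independent Mittag-Leffler variable. Induction from level $d+1$ gives joint convergence to a positive limit. Its law depends only on the limiting parameters, and moving an index by $o(1/\log n)$ changes $k_j$ by a factor $1+o(1)$. The argument under $Q$ is the same.

Put $\theta_j'=\theta_j+\kappa_j\alpha_j$. By (6.2),
$$
\frac{dP}{dQ}=\prod_{j=1}^d\frac{n^{-\theta_j'}\,a_{\theta_j'/\alpha_j}(K_j')}{n^{-\theta_j'}\,a_{\theta_j'/\alpha_{j+1}}(N_j')},\tag{6.10}
$$
where a factor is $1$ if $N_j'=0$. If layers $j$ and $j+1$ are both unshifted, the denominator at $j$ cancels the numerator at $j+1$. A bounded number of terms remain, all at listed levels. By (6.1) and the convergence just proved, their logarithms are tight under $P$. Contiguity follows from $P(A)\le P(dP/dQ>L)+L\,Q(A)$. ∎

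It is therefore enough to prove $O_P$ and $o_P$ statements about the augmented data under $Q$.

Call an interval $I=\{b_0,\dots,b\}$ a *short run* if $\alpha_b-\alpha_{b_0}\to0$ and $m_j=0$ for $b_0\le j<b$. There is no condition on layer $b$ itself.

**Lemma 6.2.** *We have $\max_j|\log S_j|=O_P(1)$ and $\sum_j(\log S_j-\log S_{j+1})^2=O_P(1)$. On a short run,*
$$
\max_{b_0\le j\le b}|\log S_j-\log S_b|+\sum_{b_0\le j<b}(\log S_j-\log S_{j+1})^2=o_P(1).
$$

*Proof.* Work under $Q$, revealing the layers from fine to coarse. By (6.3), for $\gamma=\pm\eta/2$ the process
$$
n^{-\gamma}a_{\gamma/\alpha_j}(K_j)\asymp S_j^{\gamma/\alpha_j}
$$
is a nonnegative martingale along any stretch of unshifted layers. There are boundedly many maximal stretches, and Lemma 6.1 controls their starting values and the ends of shifted layers. The maximal inequality gives the first assertion.

For an unshifted layer, write $N=K_{j+1}$, $\delta=\delta_j$ and $V_j=K_j/a_\delta(N)$. By (6.3) with $\gamma=\delta$ and $\gamma=2\delta$, the variable $V_j$ has conditional mean $1$ and conditional variance
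$$
\frac{2a_{2\delta}(N)}{a_\delta(N)^2}-\frac1{a_\delta(N)}-1 .
$$
This vanishes at $\delta=1$. By (6.1), its derivative on $[\eta,1]$ is bounded uniformly in $N$. It is therefore at most $Ct_j$. In the same way, $\log a_\delta(N)=\delta\log N+O(t_j)$. Hence
$$
\log S_j-\log S_{j+1}=\log V_j+O\big(t_j(1+|\log S_{j+1}|)\big).
$$
It follows that $\max_j|\log V_j|=O_P(1)$, and so $\log V_j=V_j-1+O_P(1)(V_j-1)^2$ uniformly in $j$.

On a stretch of total thickness $t$, we have $\sum(V_j-1)^2=O_P(t)$. By Doob's inequality, the partial sums of $V_j-1$ are uniformly $O_P(\sqrt t)$. The remaining assertions follow, since $t$ is bounded, and $t\to0$ for the layers $b_0\le j<b$ of a short run. ∎

### 6.4 Sums over arbitrarily many layers

Call deterministic functions $f_j$ *admissible* if $|f_j(s)|\le C\log s$ for all $j$ and all $s\ge1$. With $\xi^{(j)}$ a Sibuya$(\delta_j)$ variable, define
$$
A_j(f_j)=\sum_{v=1}^{K_j}\big(f_j(s_{j,v})-Ef_j(\xi^{(j)})\big).
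$$

**Lemma 6.3.** *Let $f_j$ be admissible, write $A_j=A_j(f_j)$, and let $I\subseteq\{i,\dots,d\}$ be deterministic. Then:*

*(a) $\sum_{j\ge i}(A_j/k_j)^2=O_P(r)$;*

*(b) $\sum_{j\in I}S_j^{-\nu}A_j/k_j=O_P(\sqrt{r_I})+o_P(\sqrt r)$ for $\nu=0,1,2$;*

*(c) if $I$ is a short run ending at $b$, then $\sum_{j\in I}(S_j^{-1}-S_b^{-1})A_j/k_j=o_P(\sqrt r)$.*

*Proof.* Under $Q$, generate the regular groups of each layer from a stopped Sibuya sequence, as in Section 6.2. Let $W_j$ be the sum of $f_j(\xi_v)-Ef_j(\xi)$ over $v\le K_j'$, with the last term unreduced. It differs from $A_j$ only through that last term and the exceptional groups. By (6.7) and (6.9),
$$
\sum_{j\ge i}\frac{|A_j-W_j|}{k_j}=O_P\Big(r\log^2n+\frac{\log n}{k_i}\Big)=o_P(\sqrt r).
$$
We may therefore replace $A_j$ by $W_j$ throughout.

By (6.5), $\operatorname{Var}f_j(\xi^{(j)})\le Ct_j$. Wald's identities show that, given the finer layers, $W_j$ has mean zero and variance at most
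$$
Ct_j\,a_{\delta_j}(K_{j+1})\le C\rho_jk_jS_{j+1}^{\delta_j}.
$$
Insert the predictable indicators of $\{S_{j+1}\le L\}$ and take second moments. By Lemma 6.2, all these indicators equal one with probability close to one when $L$ is large. This gives
$$
\sum_{j\in I}(W_j/k_j)^2=O_P(r_I),\qquad\sum_{j\in I}\omega_jW_j/k_j=O_P(\sqrt{r_I})\tag{6.11}
$$
for predictable weights with $\max|\omega_j|=O_P(1)$, which we truncate in the same way. If $\max|\omega_j|=o_P(1)$, the second sum is $o_P(\sqrt{r_I})$. The first bound proves (a).

For (b), replace $S_j$ by the predictable $S_{j+1}$. By the Cauchy–Schwarz inequality, Lemma 6.2 and (6.11), this costs $O_P(\sqrt{r_I})$. Then apply the second bound in (6.11).

For (c), the term $j=b$ vanishes. For $j<b$, the same replacement costs $o_P(\sqrt r)$ by the last part of Lemma 6.2. The new weights $S_{j+1}^{-1}-S_b^{-1}$ are predictable and uniformly $o_P(1)$. ∎

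### 6.5 Expansions of the estimator and the likelihood

The estimating equation is singular at $\delta=1$, and a thin layer may contain no merger at all. A change of variable handles both issues. Put $y=1/\delta-1$ and
$$
g(y,s)=y\,\psi_\delta(s)=\sum_{u=1}^{s-1}\frac{y}{uy+u-1},\qquad y\ge0,
$$
where the term $u=1$ is read as $1$. This function is concave in $y$. It and its first two $y$-derivatives are bounded in absolute value by $C\log s$.

At the true value $y_j$, (6.6) gives
$$
Eg(y_j,\xi^{(j)})=y_j,\qquad \lambda_j:=1-E\,\partial_yg(y_j,\xi^{(j)})=\frac{1-\delta_j}{\rho_j}\ge c>0,
$$
with $\lambda_j=1$ when $\delta_j=1$. Set $U_j=A_j\big(\delta_j\,g(y_j,\cdot)/\lambda_j\big)$. When $\delta_j<1$, this equals $A_j(\rho_j\psi_{\delta_j})$.

**Lemma 6.4.** *We have $\sum_{j\ge i}\big|\hat t_j-t_j-U_j/K_j\big|=O_P(r)$ and $\sum_{j\ge i}(\hat t_j-t_j)^2=O_P(r)$.*

*Proof.* The function $G_j(y)=y-K_j^{-1}\sum_vg(y,s_{j,v})$ is convex and satisfies $G_j(0)\le0$. Its only zero in $[0,\infty)$ is $\hat y_j=1/\hat\delta_j-1$. Let $e_j,e_j',e_j''$ be the values of $A_j(f)/K_j$ for $f=g(y_j,\cdot)$, $\partial_yg(y_j,\cdot)$ and $\log$, respectively. Then
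$$
G_j(y_j)=-e_j,\qquad G_j'(y_j)=\lambda_j-e_j',\qquad 0\le G_j''\le C(1+|e_j''|).
$$
By Lemmas 6.2 and 6.3(a),
$$
\sum_{j\ge i}\big(e_j^2+(e_j')^2+(e_j'')^2\big)=O_P(r)=o_P(1).
$$

So with probability tending to one, simultaneously for all $j\ge i$, we have $G_j'\ge\lambda_j/2$ on a neighbourhood of $y_j$ in $[0,\infty)$ of fixed radius. Together with $G_j(0)\le0$, this gives $|\hat y_j-y_j|\le2|e_j|/\lambda_j$. Taylor's formula then yields
$$
\hat y_j-y_j=e_j/\lambda_j+O\big(e_j^2+(e_j')^2\big).
$$
Since $t=\log(1+y)$, we also have $\hat t_j-t_j=\delta_j(\hat y_j-y_j)+O(e_j^2)$. Now sum over $j$. ∎

**Lemma 6.5.** *Let $h_j$, $j\ge i$, be deterministic and uniformly bounded. Let $P^h$ be the law of the augmented data when $t_j$ is replaced by $t_j^h=t_j+h_j\rho_j/(k_j\sqrt r)$ for $j\ge i$. For large $n$ the new parameter lies in $\mathcal N_n(p)$, and under $P$,*
$$
\log\frac{dP^h}{dP}=\frac1{\sqrt r}\sum_{j\ge i}\frac{h_jU_j}{k_j}-\frac1{2r}\sum_{j\ge i}\frac{h_j^2\rho_jS_j}{k_j}+o_P(1).\tag{6.12}
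$$
*Moreover, $P^h$ is contiguous to $P$.*

*Proof.* By (6.9), $|t_j^h-t_j|\le Ct_j\sqrt{\log n/k_i}$. So the new parameter lies in $\mathcal N_n(p)$, layers of zero thickness are unchanged, and every index moves by $O(n^{-\eta/3})$.

By (6.1), the boundedly many uncancelled terms of (6.10) change by a factor $1+o(1)$. The density of the hidden partitions and Dirichlet vectors changes by a factor $1+o_P(1)$, since there are boundedly many of them and their parameters range over compact sets. The conditional law of the choices does not change. By (6.2), it remains to expand $\sum_j\big(F_j(t_j^h)-F_j(t_j)\big)$ over the layers $j\ge i$ with $t_j>0$, where
$$
F_j(t)=-(K_j'-1)t+\sum_{v\text{ regular}}\ \sum_{u=1}^{s_{j,v}-1}\log(u-e^{-t}).
$$

For the linear term, $\rho_jF_j'(t_j)=U_j+\rho_j+O(m_j\log n)$. The last two terms contribute $O\big(\sqrt r+\log n/(k_i\sqrt r)\big)=o(1)$ in total.

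For the quadratic term, $-F_j''(t)=\sum_{v\text{ regular}}\chi_{e^{-t}}(s_{j,v})$. Its logarithmic derivative is $O(1/t)$ whenever it is nonzero, so it varies by a uniform factor $1+o(1)$ between $t_j$ and $t_j^h$. The functions $\rho_j^2\chi_{\delta_j}$ are admissible, and (6.6) gives
$$
-\rho_j^2F_j''(t_j)=\rho_jK_j+A_j(\rho_j^2\chi_{\delta_j})+O(m_j\log n).
$$
Multiply by $h_j^2/(rk_j^2)$ and sum. Apply Lemma 6.3(b) with the bounded factors $h_j^2k_i/k_j$ absorbed into $f_j$. It shows that the $A_j$ terms contribute $O_P\big(1/(k_i\sqrt r)\big)=o_P(1)$. The exceptional groups contribute $O\big(\log n/(rk_i^2)\big)=o(1)$. This proves (6.12).

The right side of (6.12) is $O_P(1)$. The original parameter is a perturbation of the same form of the new one, which lies in $\mathcal P_{\eta/2}$. Exchanging their roles shows that the log-likelihood ratio is also tight under $P^h$. This gives contiguity. ∎

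### 6.6 Proofs of Theorems 3.2 and 3.3

**Reduction to finitely many directions.** Let $J$ be the last $j\le d$ with $\alpha_j\le\alpha_i+(\log n)^{-1/2}$. The layers beyond $J$ contribute at most $Ck_i^{-1}e^{-\sqrt{\log n}}=o(r)$ to $r$.

Divide $\{i,\dots,J\}$ into boundedly many short runs, ending a run at each shifted layer and at $J$. Along a subsequence, their number is constant and each share $r_I/r$ converges. Keep the runs $I_1,\dots,I_q$ whose limiting shares $w_1,\dots,w_q$ are positive, so that $\sum_l w_l=1$. Let $b_l$ be the end of $I_l$, and put
$$
\Delta_l=\frac1{\sqrt r}\sum_{j\in I_l}\frac{U_j}{k_j}.
$$
Lemmas 6.2–6.4 give
$$
\frac{\log\hat\alpha_i-\log\alpha_i}{\sqrt r}=-\sum_l\frac{\Delta_l}{S_{b_l}}+o_P(1),\qquad\frac{R_i}r=\sum_l\frac{w_l}{S_{b_l}}+o_P(1).\tag{6.13}
$$
By Lemmas 6.1 and 6.3(b), we may assume that $(\Delta_l,S_{b_l})_l$ converges in law to some $(\Delta_l^\infty,Y_l)_l$ with all $Y_l>0$.

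For $h\in\mathbb R^q$, apply Lemma 6.5 with the value $h_l$ on $I_l$ and zero elsewhere. This gives
$$
\log\frac{dP^h}{dP}=\sum_l\Big(h_l\Delta_l-\tfrac12h_l^2w_lS_{b_l}\Big)+o_P(1).\tag{6.14}
$$

**Mixed normality.** We use a standard device from the theory of mixed normal experiments: the limit law of the information does not depend on $h$. Indeed, by Lemma 6.1, $(S_{b_l})_l$ converges to $Y$ under $P^h$ as well. Contiguity makes the likelihood ratios uniformly integrable under $P$. Thus, for bounded continuous $\phi$,
$$
E\Big[\phi(Y)\exp\sum_l\big(h_l\Delta_l^\infty-\tfrac12h_l^2w_lY_l\big)\Big]=E\phi(Y).
$$
This holds for every $h$, so it identifies the conditional moment generating function of $\Delta^\infty$. Given $Y$, the $\Delta_l^\infty$ are independent centred normal variables with variances $w_lY_l$.

*Proof of Theorem 3.2.* The first limit in (6.13) is conditionally normal with variance $\sum_lw_l/Y_l$, which is the second limit. This proves the central limit theorem and the tightness of $\log(R_i/r_i)$. Without shifts there is a single run, and $S_i/S_{b_1}\to1$. Hence $K_iR_i/(k_ir)=S_iR_i/r\to1$.

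Finally, the function $\rho(t)=\operatorname{sinc}(e^{-t})$ has two bounded derivatives on $[0,\infty)$. By Lemma 6.4, and Lemma 6.3(b) with $\nu=2$,
$$
\hat R_i-R_i=\sum_{j\ge i}\frac{\rho'(t_j)U_j}{K_j^2}+O_P(r/k_i)=O_P(\sqrt r/k_i)=o_P(r).\qquad∎
$$

*Proof of Theorem 3.3.* The experiments (6.14) satisfy the hypotheses of (6.8), with $\Gamma=\operatorname{diag}(w_lY_l)$. Also
$$
\frac{\log\alpha_i^h-\log\alpha_i}{\sqrt r}\to-\sum_lw_lh_l .
$$
Take $c=-w$, so that $c^\top\Gamma^{-1}c=\sum_lw_l/Y_l$, the limit of $R_i/r$. Every estimator is a statistic of the augmented data, $\ell$ is uniformly continuous, and any finite set of perturbations eventually lies in $\mathcal N_n(p)$. Hence (6.8) gives the lower bound.

For the upper bound, take any sequence $p'\in\mathcal N_n(p)$. It eventually lies in $\mathcal P_{\eta/2}$, and its $k_j$ and $\rho_j$ differ from those of $p$ by uniform factors $1+o(1)$. The preceding argument therefore applies to $p'$ with the same runs, the same $w_l$ and, by Lemma 6.1, the same law of $Y$. So the risk of $\log\hat\alpha_i$ converges to $E\ell\big(Z(\sum_lw_l/Y_l)^{1/2}\big)$. ∎

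*Proof of Corollary 3.4.* At sample size $u$, the quantity $X_u=K_i(u)+\theta_i/\alpha_i$ increases by one with probability $\alpha_iX_u/(u+\theta_i)$. Therefore $X_u/b_u$ is a martingale, where
$$
b_u=\frac{a_{\theta_i+\alpha_i}(u)}{a_{\theta_i}(u)}=\frac{\Gamma(1+\theta_i)}{\Gamma(1+\theta_i+\alpha_i)}\,u^{\alpha_i}\big(1+O(1/u)\big).
$$
Its increments have variance $O(u^{-1-\alpha_i})$. Since $\log S_i$ is tight,
$$
\log K_i(n')=\log K_i+\alpha_i\log(n'/n)+O_P(k_i^{-1/2}).
$$
By (6.9), the error is $o_P(\sqrt r\log n)$. Now apply Theorem 3.2. ∎

### 6.7 Proof of Theorem 3.5

Put $x_j=(\alpha_j-\beta)\log n$ and $c_j=\beta\rho_j\log n$. We must minimise
$$
V=\beta n^\beta r_1\log n=\sum_{j=1}^dc_je^{-x_j}.
$$
If $\alpha_{j+1}=\beta+o(1)$, then $c_j=(1+o(1))(x_{j+1}-x_j)$, uniformly. If $\alpha_d=\beta+o(1)$, then $c_d=(1+o(1))v_1$. For $v\ge1$,
$$
\min_{x\ge0}\,(x+e^{-x}v)=1+\log v,\quad\text{attained at }x=\log v.\tag{6.15}
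$$
For large $n$ we have $v_1\ge1$, and then $v_d$ decreases to $1$ as $d\to\infty$.

*Lower bound.* Let $X=\sqrt{\log n}$, and let $J$ be the last $j\le d$ with $x_j\le X$. If $J=d$, repeated use of (6.15) gives $V\ge(1-o(1))v_d$.

If $J<d$, then $c_J\ge(1-o(1))(X-x_J)$, because sinc is decreasing on $(0,1]$. Since $e^{-X}v_1=o(1)$,
$$
V\ge(1-o(1))\Big(\sum_{j<J}(x_{j+1}-x_j)e^{-x_j}+(X-x_J)e^{-x_J}+e^{-X}v_1\Big)-o(1).
$$
By (6.15), the bracket is at least $v_{J+1}\ge v_d\ge1$.

*Upper bound.* Let $d_0=\lfloor\sqrt{\log n}\rfloor$. For $d\le d_0$, choose $x_{j+1}-x_j=\log v_{d-j}$. Then $x_d\le d_0\log v_1=o(\log n)$, so (6.15) gives $V=(1+o(1))v_d$.

For $d>d_0$, use the construction for $d_0$ and repeat a level, which adds nothing to $r_1$. It remains to check that $v_{d_0}\to1$. The map $v\mapsto1+\log v$ at least halves any $v\ge6$, so its iterates enter $[1,6]$ within $O(\log\log n)$ steps. On that interval they converge uniformly to $1$.

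Finally, if $x\ge1$ and $x\le v\le x+3$, then $\log x\le1+\log v\le\log x+3$. So $v_d$ stays within $3$ of $\log^{(d-1)}v_1$ until the latter first drops below $1$. This gives the remaining assertions. ∎

### 6.8 Proof of Theorem 4.1

Let $\Lambda_n(t,\theta,\mathbf m)$ be the likelihood divided by the likelihood with the same indices and with zero concentration and shifts. In Proposition 2.1, the prefactors telescope over the layers, giving
$$
\Lambda_n=\frac{\Gamma(1+\theta)}{\Gamma(1+\theta_d)}\cdot\frac{n^{-\theta}a_{\theta/\alpha_1}(K_1)}{n^{-\theta_d}a_{\theta_d}(n)}\prod_{j<d}m_j!\,[z^{m_j}]H_{j,n}(z),
$$
where
$$
H_{j,n}(z)=\Big(1-\frac zn\Big)^{-\theta_j-K_j\alpha_j}\prod_v\sum_{c\ge0}\frac{(1-\alpha_j)_c}{c!}\,\frac{a_{c/\alpha_{j+1}-\delta_j}(s_{j,v})}{a_{-\delta_j}(s_{j,v})}\Big(\frac zn\Big)^c .
$$

First evaluate this at the true indices. The first factor of $H_{j,n}$ tends to $1$ coefficientwise, since $K_j/n\to0$. By (6.1), the factor belonging to $v$ tends coefficientwise to $\varphi_j(zT_{j,v}^{1/\alpha_{j+1}})$.

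For $1\le c\le m_j$, the $c$th coefficient of that factor is at most $C(s_{j,v}n^{-\alpha_{j+1}})^{c/\alpha_{j+1}}$. This is at most $C's_{j,v}/K_{j+1}$ for an almost surely finite $C'$. The probability vectors $(s_{j,v}/K_{j+1})_v$ converge in $\ell^1$ by Scheffé's lemma. We may therefore pass to the limit in the product, and
$$
\Lambda_n\to\Lambda(\theta,\mathbf m)\quad\text{almost surely.}\tag{6.16}
$$

By (6.1), this convergence is uniform over $(\theta,\mathbf m)$ in compact sets and over indices within $(\log n)^{-2}$ of the true ones. The same formula shows that $\Lambda_n\le n^C$ on the support of the prior, for $n\ge2$.

*Proof of (i).* The limit (6.16) holds whatever the true concentration and shifts are. So the likelihood ratio between two values of $(\theta,\mathbf m)$ converges to a limit in $(0,\infty)$, almost surely under each of them. This is equivalent to mutual absolute continuity. A consistent estimator would converge almost surely along a subsequence under both laws, which would make them singular.

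*Proof of (ii).* By (6.2), the likelihood is proportional to $\Lambda_n\exp\sum_j\big(t_j+\tilde F_j(t_j)\big)$. Here $\tilde F_j$ is the Sibuya log-likelihood of $(s_{j,v})_v$. It is maximised at $\hat t_j$, and
$$
-\tilde F_j''(t)=\sum_v\chi_{e^{-t}}(s_{j,v}).
$$

Apply Lemmas 6.3(a) and 6.4 with $i=j$. They show that $\hat t_j$ is within $O_P(k_j^{-1/2})$ of the true value. They also show that $-\tilde F_j''/K_j\to1/\rho_j$ in probability at the true value, and hence uniformly on shrinking neighbourhoods of it. Finally, the proportion of vertices with at least two children tends to $1-\delta_j>0$. Consequently $-\tilde F_j''\ge cK_j$ on any fixed compact interval in $(0,\infty)$, with probability tending to one.

Change variables to $x_j=(t_j-\hat t_j)\sqrt{K_j/\rho_j}$, where $\rho_j$ keeps its true value. On the support of the prior, the factor $\exp\sum_j\big(\tilde F_j(t_j)-\tilde F_j(\hat t_j)\big)$ is bounded by $e^{-c|x|^2}$. It converges locally uniformly to $e^{-|x|^2/2}$ in probability.

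Since $\Lambda_n\le n^C$, the region $|x|>\log n$ has vanishing unnormalised mass. On its complement, (6.16) applies uniformly, and the prior density times $e^{\sum_j t_j}$ converges uniformly to a positive constant. The unnormalised posterior density therefore converges in $L^1(dx\otimes\mu)$, in probability, to a positive multiple of $e^{-|x|^2/2}\Lambda(\theta,\mathbf m)$. Normalising completes the proof. ∎
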